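\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=.8in]{geometry}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newcommand{\pe}{\pi^{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathcal I}
\newcommand{\Ln}{\mathcal L_n}
\newcommand{\se}{\mathrm{se}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\wh}{\widehat}
\newcommand{\pf}{\noindent\underline{Proof:} }
\def\qed{\ \mbox{\rule[0pt]{1.3ex}{1.3ex}}}

\begin{document}

\title{Marginal likelihood smoothing gives asymptotically exact\\ confidence intervals of optimal order for a positive hazard\\ under partly interval censoring}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies penalized spline estimation of the hazard in a proportional hazards model with partly interval censored data, when the smoothing parameter is chosen by the marginal likelihood iteration. We assume that the baseline hazard is positive, is not linear and has a square integrable second derivative. We also assume bounded covariates, regular inspection densities and sufficiently fine knots. The proportion of continuously monitored subjects may be any sequence in $[0,1]$. We prove that the usual sandwich interval has asymptotically exact coverage at almost every time point, with no bias correction and no adjustment of the selected smoothing parameter. Its length has order $n^{-2/5}$ when that proportion is bounded away from zero, and $n^{-2/7}$ or $(n\log n)^{-2/7}$ under pure interval censoring, and we determine the transition. No interval that is asymptotically valid at every twice continuously differentiable hazard of this kind can improve on this order, except on a nowhere dense set of hazards. If the second derivative is H\"older continuous, the same fit also gives asymptotically exact simultaneous bands on interior intervals.
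\end{abstract}

\section{Introduction}

Large sample theory for the proportional hazards model with interval censoring has dealt mainly with the regression coefficients; see Huang (1996), Kim (2003), Zhang, Hua and Huang (2010) and Wu and Halabi (2026). For survival probabilities, root-$n$ inference is possible when a fixed fraction of the event times is observed (Huang 1999; Li and Li 2025). The hazard itself is commonly estimated by maximum penalized likelihood (MPL), as in Joly, Commenges and Letenneur (1998) and Cai and Betensky (2003).

Ma, Couturier, Heritier and Marschner (2019) give a fully automatic MPL procedure. It uses about $n^{1/3}$ M-splines, selects the smoothing parameter by a marginal likelihood iteration, and reports sandwich standard errors. Their normality theorem treats the number of basis functions as fixed and the smoothing parameter as nonrandom. In their simulations the coverage of 95\% intervals for the hazard is often close to nominal, but falls to 73\% in some small samples. Two questions remain. (i) Are these intervals valid in the semi-parametric model, where a data-driven smoother usually has a bias comparable to its standard error? (ii) If so, could another valid method give much shorter intervals?

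We answer yes to (i) and no to (ii), for a positive, nonlinear baseline hazard with finite roughness and under the design conditions of Section \ref{sec:basic}. Let $\pe$ be the probability that a subject is monitored continuously, and put
\begin{equation}\label{N}
N_n=n\pe+(nL_n)^{5/7}.
\end{equation}
Here $L_n=\log n$ if the density of consecutive inspection times is positive on the diagonal, and $L_n=1$ if it vanishes there. The iteration selects a smoothing parameter of order $N_n^{1/5}$. The resulting interval is asymptotically exact at almost every time and has length of order $N_n^{-2/5}$. Every procedure that is valid at each $C^2$ hazard in the model needs this order of length on an open dense set of hazards. Thus exact event times improve the rate only when their number exceeds the order $(nL_n)^{5/7}$, and the procedure need not be told which regime applies.

The closest earlier results are of two kinds. The first uses a nonrandom amount of smoothing. Cox and O'Sullivan (1990) linearize penalized likelihood estimates. Shang and Cheng (2013) obtain pointwise normal limits for smoothing splines in regression, and Hao, Lin and Zhao (2020) do so for right censored data. Groeneboom, Jongbloed and Witte (2010) obtain biased normal limits at rate $n^{2/7}$ for kernel estimates of a hazard from current status data without covariates. The second kind concerns data-driven smoothing in regression. Wahba (1985) showed that marginal likelihood does not exploit smoothness beyond that of the penalty, and this is the mechanism behind our results. Nychka (1988) and Marra and Wood (2012) discuss coverage averaged over the curve, and Krivobokova, Kneib and Claeskens (2010) construct approximate bands from the mixed model. Sniekers and van der Vaart (2015) and Serra and Krivobokova (2017) prove coverage of enlarged credible sets in Gaussian regression. We know of no earlier proof of exact coverage for a hazard under interval censoring with automatic smoothing.

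Section \ref{sec:mpl} defines the model and the estimate. Section \ref{sec:smth} recalls the iteration and the standard errors. The theorems are stated in Section \ref{sec:asymp}, and their limits are discussed in Section \ref{sec:conc}. All proofs are in the Appendices.

\section{Maximum penalized likelihood formulation}\label{sec:mpl}

Scale the study period to $[0,1]$. A subject with covariate row vector $x\in\mathbb R^p$ has an event time $Y$ with hazard $h(t)e^{x\beta}$. We write $\tau=(\beta,h)$ and $H(t)=\int_0^th$. The true value is $\tau_0=(\beta_0,h_0)$, with hazard $h_0(t|x)=h_0(t)e^{x\beta_0}$ and survival function $S(t|x)$.

With probability $\pe$, independently of everything else, the subject is monitored continuously up to a censoring time $C\le1$. Otherwise the subject is inspected at times $0<C_1<\dots<C_K<1$, and we set $C_0=0$. The censoring and inspection variables are independent of $Y$ given $x$. The $n$ subjects are independent and identically distributed. The probability $\pe\in[0,1]$ may depend on $n$ in any way, while the other distributions are fixed.

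Subject $i$ provides either an event time $t_i^L=t_i^R$, or an interval $(t_i^L,t_i^R]$ containing $Y_i$, where $t_i^R=\infty$ under right censoring. The log-likelihood is $l=\sum_il_i$, where
\[
l_i(\tau)=-e^{x_i\beta}H(t_i^L)+
\begin{cases}
\log h(t_i^L)+x_i\beta, & t_i^L=t_i^R,\\
\log\bigl[1-\exp\{-e^{x_i\beta}(H(t_i^R)-H(t_i^L))\}\bigr], & t_i^L<t_i^R<\infty,\\
0,& t_i^R=\infty.
\end{cases}
\]
Let $h=\sum_{u=1}^m\theta_u\psi_u$ for M-splines $\psi_u$, and let $J(h)=\int_0^1(h'')^2=\theta^T\mathbf R\theta$. The MPL estimate $\wh\tau_\lambda=(\wh\beta,\wh h)$ maximizes
\[
\Phi(\tau)=l(\tau)-\lambda J(h)\qquad\text{subject to }\ \theta\ge0,\quad \beta\in B,\quad h\le M .
\]
As in the asymptotic theory of Ma et al.\ (2019), $B$ is a compact set and $M$ is a constant.

\section{Smoothing parameter estimation and standard errors}\label{sec:smth}

Let $\wh{\mathbf G}$ be the negative Hessian of $l$ in $(\beta,\theta)$ at $\wh\tau_\lambda$, and let $\mathbf Q=\mathrm{diag}(0,2\lambda\mathbf R)$. The iteration of Ma et al.\ (2019), derived from a Laplace approximation to the marginal likelihood, is $\lambda^{(k+1)}=\mathcal T(\lambda^{(k)})$ with
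\begin{equation}\label{iter}
\mathcal T(\lambda)=\frac{m-\nu}{2J(\wh h)},\qquad \nu=\tr\{(\wh{\mathbf G}+\mathbf Q)^{-1}\mathbf Q\}.
\end{equation}
Rows and columns of active constraints are removed before inversion, and the iteration stops when $\nu$ stabilizes. It is of Fellner--Schall type (Wood and Fasiolo 2017).

Fix a covariate value $x_*$; the choice $x_*=0$ gives the baseline hazard. Let $\wh h(t|x_*)=\wh h(t)e^{x_*\wh\beta}$, and let $\mathbf c_t$ be its gradient in $(\beta,\theta)$. With $\mathbf d_t=(\wh{\mathbf G}+\mathbf Q)^{-1}\mathbf c_t$, the sandwich and the Bayesian variances are
\[
\se(t)^2=\mathbf d_t^T\wh{\mathbf G}\,\mathbf d_t,\qquad \se_B(t)^2=\mathbf c_t^T\mathbf d_t .
\]

\section{Asymptotic properties}\label{sec:asymp}

\subsection{Basic formulation}\label{sec:basic}

Let $W_2^k$ be the Sobolev space of functions with $k$ square integrable derivatives. We use the following assumptions.
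\begin{enumerate}
\item[A1.] The covariates are bounded with nonsingular covariance matrix, and $\beta_0$ is interior to $B$.
\item[A2.] $h_0\in W_2^2[0,1]$, $0<h_0<M$ on $[0,1]$, and $J(h_0)>0$.
\item[A3.] The number $K\ge1$ of inspections is bounded. Let $q_0(v|x)$ be the density of $C_1$, and let $q(u,v|x)$ be the density of the mean measure of the pairs $(C_{j-1},C_j)$, $2\le j\le K$. Uniformly in $x$, the functions $\Pr(C\ge v|x)$, $q_0(v|x)$ and $q(u,v|x)$ are bounded and Lipschitz on $0\le u\le v\le1$, and
\[
\Pr(C=1|x)\ge c,\qquad q_0(v|x)+\int_0^vq(u,v|x)\,du\ge c
\]
for some $c>0$. Finally, $E\,q(u,u|x)$ is either zero for all $u\in[0,1]$ (case S) or positive for all $u\in[0,1]$ (case N).
\item[A4.] The splines have a fixed order of at least three, boundary knots $0$ and $1$, and simple interior knots. With probability tending to one, all knot spacings are at most $\Delta=C_\Delta n^{-3/10}$ for a constant $C_\Delta$.
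\end{enumerate}
In (\ref{N}), $L_n=1$ in case S and $L_n=\log n$ in case N. Current status data and separated inspection times fall under case S. The order statistics of $K\ge2$ uniform times fall under case N. Assumption A4 allows the knots to depend on the data and places no upper bound on $m$. It holds for $n^{1/3}$ equally spaced knots.

\subsection{The selected smoothing parameter}

Fix any $\lambda_->0$ and let $\Ln=[\lambda_-,n^{1/2}]$.

\begin{theo}\label{th1}
Assume A1--A4. There are a constant $C$ and nonrandom sequences $\lambda_n\asymp N_n^{1/5}$ and $\omega_n\to0$, neither depending on the knots, such that the following hold with probability tending to one.\\
(1) For every $\lambda\in\Ln$ the MPL estimate is unique, no constraint is active, and $\mathcal T(\lambda)\in\Ln$.\\
(2) For every starting value in $\Ln$, we have $|\wh\lambda/\lambda_n-1|\le C\omega_n$ whenever $\wh\lambda$ is an iterate $\lambda^{(k)}$ with $k\ge C\log n$, an iterate at which $\nu$ has changed by at most a fixed tolerance, or a fixed point of $\mathcal T$ in $\Ln$.
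\end{theo}
\pf See Appendix \ref{appC}.\qed

\medskip
From now on all estimates and standard errors are computed at any one of these values $\wh\lambda$.

\subsection{Asymptotic normality and confidence bands}

Call $t\in(0,1)$ \emph{regular} if $\delta^{-1}\int_{|u-t|<\delta}\{h_0''(u)-h_0''(t)\}^2du\to0$ as $\delta\downarrow0$. Under A2 almost every $t$ is regular, and so is every interior continuity point of $h_0''$.

\begin{theo}\label{th2}
Assume A1--A4 and let $t$ be regular. Then, as $n\to\infty$,\\
(1) $\{\wh h(t|x_*)-h_0(t|x_*)\}/\se(t)$ converges in distribution to $N(0,1)$;\\
(2) $\se(t)\asymp N_n^{-2/5}$ with probability tending to one;\\
(3) $\se(t)^2/\se_B(t)^2$ converges in probability to $3/4$ if $n\pe/(nL_n)^{5/7}\to\infty$, and to $1/2$ if $n\pe/(nL_n)^{5/7}\to0$.
\end{theo}
\pf See Appendix \ref{appD}.\qed

\medskip
By part (3), nominal 95\% Bayesian intervals have limiting coverage 97.6\% and 99.4\% in the two regimes.

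The reason for part (1) can be seen informally. The estimate acts as a smoother with some bandwidth $\eps$. Its variance has order $\eps^3/\lambda$ and it has about $1/\eps$ degrees of freedom, in every censoring regime. Equation (\ref{iter}) therefore forces $\lambda\asymp1/\eps$, and the standard error has order $\eps^2$. The bias is $\eps^2$ times a local average of $h_0''$ against a kernel with integral zero, so it is $o(\eps^2)$.

For a band, fix a compact interval $I_0\subset(0,1)$ and draw independent standard normal variables $\zeta_i$. Let $\wh c_\alpha$ be the $1-\alpha$ quantile, given the data, of
\[
\sup_{t\in I_0}\Bigl|\sum_i\zeta_i\,\mathbf d_t^T\nabla l_i(\wh\tau)\Bigr|\Big/\se(t).
\]

\begin{theo}\label{th3}
Assume A1--A4, and let $h_0''$ be H\"older continuous on $[0,1]$ with any positive exponent. Then, for $0<\alpha<1$,
\[
\Pr\bigl\{|\wh h(t|x_*)-h_0(t|x_*)|\le\wh c_\alpha\,\se(t)\ \text{for all }t\in I_0\bigr\}\to1-\alpha .
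\]
\end{theo}
\pf See Appendix \ref{appD}.\qed

\subsection{Optimality of the length}

Theorem \ref{th2} guarantees coverage at each fixed hazard. The next result compares it with all procedures that have this guarantee, whether or not they are uniformly valid. Let $\Theta$ be the set of $h\in C^2[0,1]$ with $0<h<M$ and $J(h)>0$, with the $C^2$ topology.

\begin{theo}\label{th4}
Assume A1 and A3, and fix $\beta_0$, $t\in(0,1)$ and $\alpha<1/2$. Let $\mathcal C_n$ be closed random intervals such that $\liminf_n\Pr_h\{h(t)\in\mathcal C_n\}\ge1-\alpha$ for each $h\in\Theta$. Then for every $h$ in an open dense subset of $\Theta$ there is $c>0$ such that
\[
\liminf_{n}\ {\Pr}_h\bigl\{\mathrm{length}(\mathcal C_n)\ge cN_n^{-2/5}\bigr\}>0 .
\]
\end{theo}
\pf See Appendix \ref{appE}.\qed

\section{Conclusion}\label{sec:conc}

Under A1--A4 the automatic MPL procedure needs no modification for pointwise inference on the hazard. Its sandwich intervals are asymptotically exact at regular points, the number of knots has no first order effect, and the order of their length is optimal in the sense of Theorem \ref{th4}. Marginal likelihood ignores smoothness beyond that of the penalty. This is a drawback for point estimation, but it gives the order of smoothing that inference requires.

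The results do not cover the two ends of the study period or linear hazards, and Theorem \ref{th2} makes no claim of uniformity in $h_0$. They also exclude hazards with zeros, including the three simulated by Ma et al.\ (2019), which vanish at the origin. In that setting each active constraint counts as one degree of freedom in the numerator of (\ref{iter}), and a separate analysis is needed.

\section*{Appendices}
\appendix

\section{Information and spline approximation}\label{appA}

Constants, including those implied by $\lesssim$ and $\asymp$, do not depend on $n$, $\pe$, $\lambda$ or the knots. A direction is an element $g=(a,f)$ of $\mathcal H=\mathbb R^p\times W_2^2[0,1]$. We write $F(t)=\int_0^tf$, $|g|_\infty=|a|+\sup|f|$ and $J(g)=J(f)$, and $\|\cdot\|$ is the $L_2$ norm. A quadratic form and its bilinear form share a symbol. The derivatives $\dot l$ and $\ddot l$ are taken at $\tau_0$ unless a point is shown. The information is $\I(g)=E\,\dot l_i(g)^2=-E\,\ddot l_i(g,g)$.

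Let $\bar f_i$ be the mean of $f$ over $(t_i^L,t_i^R]$, read as $f(t_i^L)$ for an exact time and as $0$ under right censoring. Put $T_ig=(a,F(t_i^L),\bar f_i)$, so that $|T_ig|\lesssim|g|_\infty$. The function $\log\{(1-e^{-z})/z\}$ is smooth at $z=0$, and $h_0$ is bounded below. This gives the following property.
\begin{itemize}
\item[(P)] On a fixed $|\cdot|_\infty$-neighbourhood of $\tau_0$, $l_i(\tau)$ is a function of $T_i\tau$ whose first three derivatives are bounded by a constant.
\end{itemize}

Let $r=e^{x\beta_0}$, and let $\nabla_j$ denote the increment over $(C_{j-1},C_j]$. The likelihood of an inspected subject is a product of conditional Bernoulli likelihoods, whose scores are orthogonal. Hence
\begin{align}
\I(g)={}&\pe E\int_0^1\Bigl(\frac f{h_0}+xa\Bigr)^2rh_0\,S(u|x)\Pr(C\ge u|x)\,du\nonumber\\
&+(1-\pe)\,E\sum_{j\le K}S(C_{j-1}|x)\frac{r^2(\nabla_jF+xa\,\nabla_jH_0)^2}{\exp(r\nabla_jH_0)-1}.\label{info}
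\end{align}
In particular,
\begin{equation}\label{info0}
\I(0,f)=\pe\int k_Ef^2+(1-\pe)\Bigl\{\int k_0(u)\frac{F(u)^2}u\,du+\frac12\iint k(u,v)\frac{(F(u)-F(v))^2}{|u-v|}\,du\,dv\Bigr\}.
\end{equation}
The coefficients are Lipschitz, $k$ is symmetric, $k_E\asymp1$, $k_0(u)\asymp E\,q_0(u|x)$, and $k(u,v)\asymp E\,q(u,v|x)$ for $u\le v$.

In case N, put $[F]^2=\iint(F(u)-F(v))^2|u-v|^{-1}du\,dv$ and $L(\delta)=\log(e/\delta)$. In case S, put $[F]=0$ and $L(\delta)=1$. Splitting the integral at $|u-v|=\delta$ gives
\begin{equation}\label{split}
[F]^2\lesssim\delta^2\|f\|^2+L(\delta)\|F\|^2,\qquad0<\delta\le1 .
\end{equation}
The information at scale $\delta$ is measured by the increasing function $\iota(\delta)=\pe+\delta^2L(\delta)$.

\begin{lem}\label{lem1}
(a) For $\beta\in B$ and $0\le h\le M$, the squared Hellinger distance between the laws of one observation under $\tau$ and $\tau_0$ is at least a constant times $\varrho(\tau)^2=|\beta-\beta_0|^2+\|H-H_0\|^2$.\\
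(b) We have $E|T_ig|^2\lesssim\I(g)\lesssim|a|^2+\|f\|^2$, and
\[
|a|^2+\pe\|f\|^2+\|F\|^2+[F]^2\ \lesssim\ \I(g)\ \lesssim\ |a|^2+\pe\|f\|^2+\int\frac{F^2}u+[F]^2 .
\]
(c) For $0<\delta\le1$, $\ \iota(\delta)\|f\|^2\lesssim\I(g)+\iota(\delta)\delta^4J(f)$.\\
(d) $\mathcal H$ has a basis $\varphi_k$ that is $\I$-orthonormal and $J$-orthogonal, with $\gamma_k=J(\varphi_k)$ nondecreasing. For $k$ above a constant, $\gamma_k\asymp k^4/\iota(1/k)$.
\end{lem}

\pf (a) Adding all censoring and inspection times to the data does not change likelihood ratios. From these data we can extract the status at a randomly chosen inspection or, if the subject is monitored and $C=1$, at an independent uniform time. This cannot increase the Hellinger distance. By A3 and boundedness, its square is therefore at least a constant times $E\|H-H_0e^{-x(\beta-\beta_0)}\|^2$. This quantity is at least $\|H_0\|^2\,\mathrm{var}(e^{-x(\beta-\beta_0)})\gtrsim|\beta-\beta_0|^2$. The triangle inequality then bounds $\|H-H_0\|^2$ as well.

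(b) Letting $\tau\to\tau_0$ along $g$ in (a) gives $\I(g)\gtrsim|a|^2+\|F\|^2$. Since $\I(a,0)\lesssim|a|^2$, we get $\I(g)\asymp|a|^2+\I(0,f)$. Now use (\ref{info0}). In case S we have $k(u,v)\lesssim|u-v|$. In case N, $k$ is bounded below near the diagonal, which controls $[F]$ when $\pe\le1/2$; otherwise use $[F]\lesssim\|f\|$. Also $\int F^2/u\le\|f\|^2$. Finally, $E\,F(t_i^L)^2\lesssim\pe\|f\|^2+\|F\|^2$. An interval contains the event with probability at most a constant times its length, so $E\bar f_i^2\lesssim\I(0,f)$.

(c) On an interval $Q$ of length at least $\delta$, let $F_Q$ be the mean of $F$. The Sobolev interpolation inequality gives
\[
\delta^2\int_Qf^2\lesssim\int_Q(F-F_Q)^2+\delta^6\int_Q(f'')^2 .
\]
Taking $Q=[0,1]$ settles case S. In case N, summing over the dyadic intervals of length $2^{-j}\ge\delta$ gives
\[
\delta^2\|f\|^2\lesssim2^j\iint_{|u-v|<2^{-j}}(F(u)-F(v))^2\,du\,dv+\delta^6J(f).
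\]
Summing over these $j$ gives $L(\delta)\delta^2\|f\|^2\lesssim[F]^2+L(\delta)\delta^6J(f)$, and (b) applies.

(d) By (b) and (c), $\I+J$ defines the norm of $\mathcal H$ and $\I$ is a compact positive definite form, so the basis exists. Consider the subspace of codimension $O(k)$ on which $a=0$ and both $F$ and $f$ vanish at $u_j=(j/k)^2$, $0\le j\le k$. On a cell $[u_{j-1},u_j]$ of length $\ell_j\le2j/k^2$, we have $\int f^2\le\ell_j^4\int(f'')^2$ and $\int F^2\le\ell_j^6\int(f'')^2$. Moreover $\ell_j^6/u_{j-1}\lesssim k^{-6}$ for $j\ge2$, while $\int F^2/u\le\ell_1^5\int(f'')^2$ on the first cell. By (b) and (\ref{split}), $\I\lesssim k^{-4}\iota(1/k)J$ on this subspace.

Conversely, on the span of $k$ disjoint translates of a smooth bump of width $1/k$, we have $J(f)\lesssim k^4\|f\|^2$. Part (c), with $\delta$ a small multiple of $1/k$, gives $\iota(1/k)\|f\|^2\lesssim\I(0,f)$ there. The min--max principle completes the proof.\qed

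\medskip
For $\lambda\in\Ln$ define the bandwidth $\eps=\eps(\lambda)$ by $\lambda=n\,\iota(\eps)\eps^4$, and write $\iota=\iota(\eps)$. Then $n^{-1/4}\lesssim\eps\le n^{-1/12}$. Put
\[
\|g\|_\lambda^2=n\I(g)+2\lambda J(g),\qquad \kappa^2=\frac1{n\iota\eps}=\frac{\eps^3}\lambda,\qquad s_k=\frac n{n+2\lambda\gamma_k},\qquad d_j(\lambda)=\sum_ks_k^j .
\]
Lemma \ref{lem1} and the Sobolev inequalities at scale $\eps$ give
\begin{equation}\label{sob}
n|a|^2+n\|F\|^2+n\iota\|f\|^2\lesssim\|g\|_\lambda^2,\qquad|g|_\infty+\eps\sup|f'|\lesssim\kappa\|g\|_\lambda .
\end{equation}
By part (d), $s_k\gtrsim1$ for $k\le2/\eps$, while $s_k\lesssim(k\eps)^{-4}$ and $1-s_k\gtrsim1$ for $k\ge1/\eps$. Therefore
\begin{equation}\label{traces}
d_{1/2}\asymp d_1\asymp d_2\asymp d_1-d_2\asymp1/\eps .
\end{equation}

Let $\Pi$ be the $\|\cdot\|_\lambda$-orthogonal projection onto $\mathcal V=\mathbb R^p\times\mathrm{span}(\psi_u)$, and let $\Pi^\perp$ be its complement. Define the bias $b\in\mathcal H$ by $\langle b,g\rangle_\lambda=-2\lambda J(h_0,f)$ for all $g$. Set
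\[
\omega_n=n^{-1/200}+\inf\bigl\{\|h_0''-\phi\|+n^{-1/6}\|\phi''\|:\ \phi\in C_c^\infty(0,1)\bigr\}.
\]
Then $\omega_n\to0$. If $h_0''$ is H\"older continuous, truncation and mollification give $\omega_n\lesssim n^{-c}$ for some $c>0$.

We use two standard facts about splines (Schumaker 2007, Chapters 4 and 6). First, for $f\in W_2^j$ with $j=2$ or $3$, there is a spline $f_*$ with $\|f-f_*\|+\Delta^2\|f''-f_*''\|\lesssim\Delta^j\|f^{(j)}\|$. For irregular knots, apply this to a quasi-uniform subset. Second, each coefficient of a spline in the normalized B-spline basis is bounded by a constant times the supremum of the spline on the support of that basis function. The constant depends only on the order.

\begin{lem}\label{lem2}
For all $\lambda\in\Ln$ and all knot sequences with spacings at most $\Delta$,\\
(a) $\|\Pi^\perp g\|_\lambda\lesssim\lambda^{1/2}\min\{\|f''\|,\Delta\|f'''\|\}$;\\
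(b) $\|b\|_\lambda+\|\Pi^\perp\tau_0\|_\lambda\lesssim\omega_n\lambda^{1/2}$;\\
(c) $n\I(g)\lesssim n^{-1/30}\|g\|_\lambda^2$ whenever $\Pi g=0$.
\end{lem}

\pf Part (a) follows from the first spline fact, since $\I(0,f)\lesssim\|f\|^2$ and $n\Delta^4\lesssim\lambda$.

For (b), integration by parts gives $|J(h_0,f)|\le\|h_0''-\phi\|\|f''\|+\|\phi''\|\|f\|$. By (\ref{sob}), $\|f\|\lesssim\eps^2\lambda^{-1/2}\|g\|_\lambda$, which yields the bound on $b$. Next, split $h_0$ into two functions with second derivatives $\phi$ and $h_0''-\phi$, and apply (a) to each.

For (c), let $\delta=n^{-4/15}$ and let $f_\delta$ minimize $\|f-f_\delta\|^2+\delta^4J(f_\delta)$. Then $\|f-f_\delta\|\le\delta^2\|f''\|$ and $J(f_\delta)\le J(f)$. The Euler equation gives $\delta^4f_\delta^{(4)}=f-f_\delta$, and also $\delta^4J(f_\delta,f-f_\delta)=\|f-f_\delta\|^2$. Hence $\|f_\delta'''\|\lesssim\delta^{-1}\|f''\|$ by interpolation, and $J(f,f_\delta)\ge0$. With $g_\delta=(a,f_\delta)$ we obtain
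\[
n\I(g)\le\langle g,\Pi^\perp g_\delta\rangle_\lambda+n\I(g,g-g_\delta)\lesssim(\Delta/\delta+n^{1/2}\delta^2)\|g\|_\lambda^2\lesssim n^{-1/30}\|g\|_\lambda^2 .\qed
\]

\section{Expansion of the MPL estimate}\label{appB}

The linearization below is in the spirit of Cox and O'Sullivan (1990) and Shang and Cheng (2013). It holds simultaneously for all $\lambda$ and all knots, so both may depend on the data.

Define the noise $Z\in\mathcal H$ by $\langle Z,g\rangle_\lambda=\dot l(g)$. The variables $z_k=n^{-1/2}\dot l(\varphi_k)$ are centred and orthonormal, and
\[
\|Z\|_\lambda^2=\sum_ks_kz_k^2,\qquad2\lambda J(Z)=\sum_ks_k(1-s_k)z_k^2 .
\]
Operator, Hilbert--Schmidt and trace norms refer to $\|\cdot\|_\lambda$.

\begin{lem}\label{lem3}
With probability tending to one, the following hold for all $\lambda\in\Ln$ and all knot sequences with spacings at most $\Delta$.\\
(a) $\|Z\|_\lambda^2\lesssim1/\eps$, $\ |2\lambda J(Z)-(d_1-d_2)|\lesssim\omega_n/\eps$, and $\|\Pi^\perp Z\|_\lambda\lesssim\omega_n\eps^{-1/2}$.\\
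(b) For $\tau$ in the neighbourhood of (P), the forms $\mathcal E_\tau=-\ddot l(\tau)-n\I$ and $\sum_i\dot l_i(\tau)^{\otimes2}-n\I$ have operator norm $\lesssim|\tau-\tau_0|_\infty+\eps^{3/4}$.\\
(c) If $|\tau-\tau_0|_\infty\lesssim\eps$, the trace norm of $\mathcal E_\tau$ is $\lesssim\eps^{-1/2}$.
\end{lem}

\pf By (\ref{sob}) and Lemma \ref{lem1}(b),
\begin{equation}\label{hs}
\|T_i\|_{HS}^2\lesssim\kappa^2,\qquad nE\|T_i\|_{HS}^2\lesssim d_1 .
\end{equation}

(a) Let $0\le c_k\le s_k$. Separating pairs of equal and of distinct subjects gives
\[
\mathrm{var}\Bigl(\sum_kc_kz_k^2\Bigr)\le2\sum_kc_k^2+C\kappa^2\sum_kc_k\lesssim1/\eps .
\]
A deviation from the mean above $n^{-1/50}/\eps$ thus has probability $O(n^{2/50-1/12})$. Take a union bound over a geometric grid in $\Ln$ with ratio $1+n^{-1/50}$, which has $O(n^{1/50}\log n)$ points. Between grid points, $s_k$ and $1-s_k$ change by factors $1+O(n^{-1/50})$. This proves the first two claims.

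The remaining bounds change only by constants when $\lambda$ is doubled, so a union bound over $O(\log n)$ dyadic values suffices for them. Markov's inequality and (\ref{traces}) give $\sum_ks_k^{1/2}z_k^2\le(\log n)^2/\eps$. Let $\Pi g=0$ and $\|g\|_\lambda=1$. Two applications of the Cauchy--Schwarz inequality, followed by Lemma \ref{lem2}(c), give
\[
\langle Z,g\rangle_\lambda^2\le\Bigl(\sum_ks_k^{1/2}z_k^2\Bigr)\{n\I(g)\}^{1/2}\lesssim n^{-1/60}(\log n)^2/\eps .
\]

(b) Each of $-\ddot l$, $\sum_i\dot l_i^{\otimes2}$ and $\mathcal M(g)=\sum_i|T_ig|^2$ is a sum of independent forms with Hilbert--Schmidt norms $\lesssim\|T_i\|_{HS}^2$. By (\ref{hs}), its deviation from its mean has expected squared Hilbert--Schmidt norm $\lesssim\kappa^2/\eps\lesssim\eps^2$. The deviation therefore exceeds $\eps^{3/4}$ with probability $O(n^{-1/24})$. In particular $\mathcal M$ has bounded operator norm. By (P), moving from $\tau_0$ to $\tau$ changes the first two forms by at most $C|\tau-\tau_0|_\infty\mathcal M$.

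(c) Let $k_*\asymp\eps^{-5/4}$. In the basis $\varphi_k$, the first $k_*$ rows and columns of $\mathcal E_\tau$ contribute $\lesssim k_*\eps^{3/4}$ to the trace norm. The remaining block lies between the corresponding blocks of $\pm C(\mathcal M+n\I)$, so its trace norm is at most the trace of the upper one. This trace has mean $\lesssim\sum_{k>k_*}s_k\lesssim\eps^{-1/4}$, and Markov's inequality applies.\qed

\begin{lem}\label{lem4}
Put $R_\lambda=(\lambda+1/\eps)^{1/2}$. With probability tending to one, for all $\lambda\in\Ln$ and all knot sequences with spacings at most $\Delta$, the MPL estimate is unique, no constraint is active, $|\wh\tau_\lambda-\tau_0|_\infty\lesssim\kappa R_\lambda\lesssim\eps$, and
\begin{equation}\label{exp}
\|\wh\tau_\lambda-\Pi(\tau_0+b+Z)\|_\lambda\lesssim\eps^{3/4}R_\lambda,\qquad\|\Pi^\perp(\tau_0+b+Z)\|_\lambda\lesssim\omega_nR_\lambda .
\end{equation}
\end{lem}

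\pf The second bound in (\ref{exp}) follows from Lemmas \ref{lem2} and \ref{lem3}. Since $\Phi$ need not be concave, we first locate its global maximum by the usual likelihood ratio argument (compare Wong and Shen 1995).

The unit ball of $W_2^2$ has sup-norm entropy $O(\eta^{-1/2})$ at precision $\eta$ (Birman and Solomjak 1967). For $j\ge0$, the parameters with $\beta\in B$, $0\le h\le M$ and $J(h)\le2^j$ are thus covered by $\exp(Cn\eta_j)$ balls of radius $\eta_j=n^{-2/3}2^{j/6}$. Write the density $p_\tau$ of one observation with respect to the natural finite dominating measure. On a ball with centre $\tau'$, all densities are at most $p^+=p_{\tau'}+C\eta_j$. By Lemma \ref{lem1}(a),
\[
\int(p^+p_{\tau_0})^{1/2}\le1+C\eta_j-c\varrho(\tau')^2 .
\]
Apply Markov's inequality to the product of $(p^+/p_{\tau_0})^{1/2}$ over the subjects, and sum over the balls and over $j$. With probability tending to one, all parameters satisfy
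\[
l(\tau)-l(\tau_0)\le-cn\varrho(\tau)^2+Cn^{1/3}\{1+J(h)\}^{1/6}.
\]

By the second spline fact, applied after subtracting a local value of $h_0$, a spline uniformly close to $h_0$ has positive coefficients. Let $\tau_*=\Pi\tau_0$, with $\Pi$ computed at $\lambda_-$. By Lemma \ref{lem2} and (\ref{sob}), $\tau_*$ is feasible and $J(\tau_*)\lesssim1$. By Taylor's theorem and Lemma \ref{lem3}, $l(\tau_*)-l(\tau_0)\ge-Cn^{1/8}$. Comparing any maximizer $\wh\tau$ with $\tau_*$ and using Young's inequality gives
\[
n\varrho(\wh\tau)^2+\lambda J(\wh h)\lesssim\lambda+n^{2/5}.
\]
The inequality $\sup|f|\lesssim\|F\|+\|F\|^{1/2}\|f''\|^{1/2}$ now yields $|\wh\tau-\tau_0|_\infty\lesssim n^{-1/20}$. So no constraint is active. By Lemma \ref{lem3}(b), $\Phi$ is strictly concave on this neighbourhood, which gives uniqueness.

The score equation on $\mathcal V$ reads
\[
\langle\tau_0+b+Z-\wh\tau,g\rangle_\lambda=\bar{\mathcal E}(\wh\tau-\tau_0,g),\qquad g\in\mathcal V,
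\]
where $\bar{\mathcal E}$ is the average of $\mathcal E_\tau$ over the segment from $\tau_0$ to $\wh\tau$. Its operator norm is $o(1)$, so $\|\wh\tau-\tau_0\|_\lambda\lesssim R_\lambda$. By (\ref{sob}), $|\wh\tau-\tau_0|_\infty\lesssim\kappa R_\lambda\lesssim\eps$. The operator norm of $\bar{\mathcal E}$ is therefore $\lesssim\eps^{3/4}$, which proves (\ref{exp}).\qed

\section{Proof of Theorem 1}\label{appC}

We first approximate the map $\mathcal T$. In a $\|\cdot\|_\lambda$-orthonormal basis of $\mathcal V$, let $\mathbf S$ and $\mathbf E$ be the matrices of $n\I$ and $\mathcal E_{\wh\tau}$. Then $\wh{\mathbf G}$ becomes $\mathbf S+\mathbf E$ and $\wh{\mathbf G}+\mathbf Q$ becomes $\mathbf I+\mathbf E$. By Lemma \ref{lem3}(c),
\[
m-\nu=\tr\{(\mathbf I+\mathbf E)^{-1}(\mathbf S+\mathbf E)\}-p=\tr\,\mathbf S+O(\eps^{-1/2}).
\]
The difference $d_1-\tr\,\mathbf S$ is the trace of $n\I$ on $\mathcal V^\perp$. By Lemma \ref{lem2}(c) it is at most $\sum_k\min(s_k,Cn^{-1/30})\lesssim n^{-1/60}d_{1/2}$. Thus $m-\nu=d_1\{1+O(\omega_n)\}$.

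Put $J_0=J(h_0)$. Lemmas \ref{lem2} and \ref{lem4} give $\|\wh\tau-\tau_0-Z\|_\lambda\lesssim\omega_nR_\lambda$. The cross term $2\lambda J(\tau_0,Z)=-\langle b,Z\rangle_\lambda$ is $O(\omega_nR_\lambda^2)$. Hence
\[
2\lambda J(\wh h)=2\lambda J_0+d_1-d_2+O(\omega_nR_\lambda^2).
\]
Since $J_0>0$, (\ref{traces}) shows that, uniformly on $\Ln$,
\begin{equation}\label{T0}
\mathcal T(\lambda)=\mathcal T_0(\lambda)\{1+O(\omega_n)\},\qquad\mathcal T_0(\lambda)=\frac{\lambda\,d_1(\lambda)}{2\lambda J_0+d_1(\lambda)-d_2(\lambda)}\asymp\min(\lambda,1/\eps).
\end{equation}

Define $\lambda_n$ as the unique root of $2\lambda J_0=d_2(\lambda)$. By (\ref{traces}) it lies in $\Ln$ and satisfies $n\iota\eps^5\asymp1$. Therefore $\lambda_n\asymp1/\eps(\lambda_n)\asymp N_n^{1/5}$.

Let $y=\lambda/\lambda_n$ and $y'=\mathcal T_0(\lambda)/\lambda_n$. We claim that, for some $c\in(0,1)$,
\begin{equation}\label{between}
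y'\ \text{ lies between }\ \frac4{3+y}\ \text{ and }\ \frac y{1+c(y-1)} .
\end{equation}
We have $y/y'=1+\{y\,d_2(\lambda_n)-d_2(\lambda)\}/d_1(\lambda)$. As $d_2$ is decreasing, the numerator has the sign of $y-1$ and modulus at least $|y-1|d_2(\lambda)$. With (\ref{traces}) this gives the second end-point. For the first, write $s=s_k(\lambda_n)$ and $w=s+y(1-s)$, so that $s_k(\lambda)=s/w$. Then $1/y'$ is the average over $k$, with weights $s_k(\lambda)$, of $sw+(1-s)/w$. For $y\ge1$ this expression is at most $1+(y-1)s(1-s)\le(3+y)/4$. For $y\le1$ both inequalities reverse. This proves (\ref{between}).

By (\ref{T0}) and (\ref{between}), $\mathcal T(\lambda)\lesssim\lambda_n$ on $\Ln$. They also give $\mathcal T(\lambda)\ge\lambda$ for $y\le1/2$, and $\mathcal T(\lambda)\gtrsim n^{1/12}$ for $y\ge1/2$. So $\mathcal T$ maps $\Ln$ into itself, and Lemma \ref{lem4} completes part (1).

For part (2), put $e_k=|\log(\lambda^{(k)}/\lambda_n)|$. The same two displays give, for some $c'\in(0,1)$,
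\begin{equation}\label{rec}
e_{k+1}\le e_k-c'\min(1,e_k)+C\omega_n .
\end{equation}
Since $e_0\lesssim\log n$ and $\omega_n\ge n^{-1/200}$, we have $e_k\lesssim\omega_n$ for all $k\ge C\log n$. Suppose instead that $\nu$ changes by $O(1)$ in one step. Then $\log d_1$ changes by $O(\omega_n)$. Because $-\partial\log d_1/\partial\log\lambda=(d_1-d_2)/d_1\gtrsim1$, so does $\log\lambda$. Now (\ref{rec}) forces $e_k+e_{k+1}\lesssim\omega_n$. Fixed points are a special case.\qed

\section{Proofs of Theorems 2 and 3}\label{appD}

Here $\lambda\in[\lambda_n/2,2\lambda_n]$, so that $\lambda\asymp1/\eps$, $\kappa\asymp\eps^2\asymp N_n^{-2/5}$ and $\Delta\lesssim\eps^{3/2}$. All bounds are uniform in this range and in $t\in I_0$. Define $g_t\in\mathcal H$ by
\[
\langle g_t,g\rangle_\lambda=\ell_t(g):=f(t)+h_0(t)\,x_*a,
\]
and put $\sigma_t^2=n\I(g_t)=\mathrm{var}\,\dot l(g_t)$.

We approximate $g_t$ by freezing the coefficients of (\ref{info0}) at $t$, as in the equivalent kernel method of Silverman (1984). For a constant $A>0$, the operator
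\[
\mathcal DU(u)=\int_{\mathbb R}\{U(u)-U(v)\}\frac{e^{-A|u-v|}}{|u-v|}\,dv
\]
has Fourier multiplier $\log(1+\xi^2/A^2)$. Put
\[
\tilde k(u,v)=\frac{k(u,v)1_{[0,1]}(v)-k(u,u)e^{-A|u-v|}}{|u-v|},\qquad k_1(u)=\frac{k_0(u)}u+\int_{\mathbb R}\tilde k(u,v)\,dv .
\]
For $U$ compactly supported in $(0,1)$, the bilinear form in braces in (\ref{info0}), evaluated at $(U,F)$, equals
\begin{equation}\label{op}
\int_0^1F(u)\Bigl\{k_1(u)U(u)+k(u,u)\mathcal DU(u)-\int\tilde k(u,v)U(v)\,dv\Bigr\}du .
\end{equation}

Fix $\chi,\chi_1\in C_c^\infty(0,1)$ with $\chi=1$ near $I_0$ and $\chi_1=1$ near the support of $\chi$. For $u$ in the support of $\chi_1$, the kernel $\tilde k$ is bounded. There $k_1$ has modulus of continuity $O(\delta\log(e/\delta))$, so it is H\"older of order $1/2$. It is also bounded below: in case S by A3, and in case N if $A$ is taken large. Define
\[
w_t(\xi)=\pe\{1+k_E(t)\xi^2\}+(1-\pe)\{k_1(t)+k(t,t)\log(1+\xi^2/A^2)\},\qquad W(\xi)=nw_t(\xi)+2\lambda\xi^6 .
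\]
Considering $|\xi|\le1/\eps$ and $|\xi|>1/\eps$ separately, we find
\begin{equation}\label{W}
W(\xi)\gtrsim n\{1+\iota\xi^2(1+\eps^4\xi^4)\},\qquad|\xi W'(\xi)|\le6W(\xi).
\end{equation}
Also $W\asymp nw_t\asymp n\iota/\eps^2$ for $|\xi|\asymp1/\eps$.

\begin{lem}\label{lem5}
(a) Up to errors $O(\eps^{1/2}\kappa^2)$,
\[
\|g_t\|_\lambda^2=\frac1{2\pi}\int\frac{\xi^2}W\,d\xi\asymp\kappa^2,\qquad\sigma_t^2=\frac1{2\pi}\int\frac{nw_t\,\xi^2}{W^2}\,d\xi\asymp\kappa^2 .
\]
(b) $\|\Pi^\perp g_t\|_\lambda\lesssim\eps^{1/2}\kappa$.\\
(c) $|\ell_t(b)|\lesssim\kappa(\omega_n+\Omega_t)$, where $\displaystyle\Omega_t^2=\eps\int_0^1\frac{\{h_0''(u)-h_0''(t)\}^2}{(\eps+|u-t|)^2}\,du$.
\end{lem}

\pf Give $W_2^3(\mathbb R)$ the norm $\|V\|_t^2=(2\pi)^{-1}\int W|\mathcal FV|^2$, where $\mathcal F$ is the Fourier transform. Let $\Gamma$ represent the functional $V\mapsto V'(t)$ in this norm, and put $\Gamma_1(u)=(u-t)\Gamma(u)$. Then $|\mathcal F\Gamma|=|\xi|/W$. By (\ref{W}), the transforms of $\Gamma_1$, $(u-t)\Gamma'$ and $(u-t)\mathcal D\Gamma$ are bounded by constant multiples of $1/W$, $|\xi|/W$ and $\log(2+|\xi|)/W$. Plancherel's identity gives
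\begin{gather*}
\|\Gamma\|^2+\|(u-t)\Gamma'\|^2\lesssim n^{-2}\iota^{-3/2},\qquad\|\Gamma_1\|^2\lesssim n^{-2}\iota^{-1/2},\qquad\|\Gamma_1\|_t^2\lesssim n^{-1}\iota^{-1/2},\\
\|\Gamma_1\|_{W_2^{1/2}}^2+\|(u-t)\mathcal D\Gamma\|^2\lesssim n^{-2}\iota^{-1}.
\end{gather*}
By the Cauchy--Schwarz inequality, $\|\Gamma\|_{L_1}^2+\|\,|u-t|^{1/2}\Gamma\|^2\lesssim\|\Gamma\|\|\Gamma_1\|\lesssim n^{-2}\iota^{-1}$.

Let $U=\chi\Gamma$. The difference $\Gamma-U$ is $\Gamma_1$ times the function $(1-\chi)/(u-t)$, which is bounded with bounded derivatives. Multiplication by such a function is bounded in Sobolev norms. It is also bounded in $\|\cdot\|_t$, because $W\gtrsim n\ge\lambda$. Put $\vartheta=(n\iota)^{-1/2}=\eps^{1/2}\kappa$. Since $\pe\le\iota\le2$ and $\|\mathcal DV\|\lesssim\|V\|_{W_2^{1/2}}$, we obtain $\|\Gamma-U\|_t\lesssim\vartheta$ and, with norms on $[0,1]$,
\begin{equation}\label{U}
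n^{1/2}\bigl\{\|U\|_{L_1}+\|\,|u-t|^{1/2}U\|+\|(u-t)\mathcal DU\|\bigr\}+(n\pe)^{1/2}\bigl\{\|U\|+\|(u-t)U'\|\bigr\}\lesssim\vartheta .
\end{equation}

Let $g^\circ=(0,U')\in\mathcal H$. Take any $g$ with $\|g\|_\lambda=1$, and split it into the three directions given by $a$ and by the primitives $(1-\chi_1)F$ and $V=\chi_1F$. We evaluate $\langle g^\circ,g\rangle_\lambda$ piece by piece.

By (\ref{info}), with an integration by parts in its first term, the first piece contributes $O(n|a|\|U\|_{L_1})=O(\vartheta)$. The second piece is supported away from $U$, so only the double integral in (\ref{info0}) contributes. It gives $O(n\|F\|\|U\|_{L_1})=O(\vartheta)$. By (\ref{op}), the contribution of the third piece differs from $\langle U,V\rangle_t$ by
\begin{multline*}
n\pe\int\bigl\{(k_E-k_E(t))U'V'-UV\bigr\}\\
+n(1-\pe)\int V\Bigl\{(k_1-k_1(t))U+(k(u,u)-k(t,t))\mathcal DU-\int\tilde k(u,v)U(v)\,dv\Bigr\}du .
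\end{multline*}
This is $O(\vartheta)$ by (\ref{sob}) and (\ref{U}). Lemma \ref{lem1}(b) gives $\|V\|_t\lesssim1$, so $\langle U,V\rangle_t=f(t)+O(\vartheta)$. Finally $|a|\lesssim n^{-1/2}\lesssim\vartheta$. Thus $\langle g^\circ,g\rangle_\lambda=\ell_t(g)+O(\vartheta)$, that is,
\begin{equation}\label{frozen}
\|g_t-g^\circ\|_\lambda\lesssim\eps^{1/2}\kappa .
\end{equation}

(a) By (\ref{sob}) and (\ref{frozen}), $\|g_t\|_\lambda^2=\ell_t(g_t)=\Gamma'(t)+O(\kappa\vartheta)$, and $2\lambda J(g_t)=2\lambda\|\Gamma'''\|^2+O(\kappa\vartheta)$. Plancherel's identity and a subtraction give the two formulas. Their orders follow from (\ref{W}) and the line after it.

(b) By (\ref{W}), $\lambda\|U^{(4)}\|^2\lesssim\kappa^2/\eps^2$. Lemma \ref{lem2}(a) gives $\|\Pi^\perp g^\circ\|_\lambda\lesssim\kappa\Delta/\eps\lesssim\eps^{1/2}\kappa$, and (\ref{frozen}) applies.

(c) By (\ref{frozen}), Lemma \ref{lem2}(b) and the identity $\int U'''=0$,
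\[
\ell_t(b)=-2\lambda\int\{h_0''(u)-h_0''(t)\}U'''(u)\,du+O(\kappa\omega_n).
\]
From (\ref{W}) we have $\lambda\|\xi^4/W\|\lesssim\eps^{3/2}$ and $\lambda\|(1+|\xi|^3)/W\|\lesssim\eps^{5/2}$. The first bound controls $\lambda\|\Gamma'''\|$. The second controls $\lambda\|(u-t)\Gamma'''\|$ and $\lambda\|(\Gamma-U)'''\|$. Hence $\lambda\|(\eps+|u-t|)U'''\|\lesssim\eps^{5/2}$, and the Cauchy--Schwarz inequality finishes the proof.\qed

\medskip
\noindent\underline{Proof of Theorem \ref{th2}:}
Take the inner product of the expansion (\ref{exp}) with $g_t$. Its remainder contributes $O(\kappa\eps^{1/4})$. Removing the projection costs
\[
|\langle\Pi^\perp g_t,\Pi^\perp(\tau_0+b+Z)\rangle_\lambda|\lesssim\eps^{1/2}\kappa\cdot\omega_n\eps^{-1/2}.
\]
Linearizing $h(t)e^{x_*\beta}$ costs $O(|\wh\tau-\tau_0|_\infty^2)=O(\eps\kappa)$. With Lemma \ref{lem5}(c) we obtain
\begin{equation}\label{main}
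e^{-x_*\beta_0}\{\wh h(t|x_*)-h_0(t|x_*)\}=\dot l(g_t)+O\{\kappa(\omega_n+\Omega_t)\}.
\end{equation}
At a regular point $\Omega_t\to0$, as one sees by splitting its integral over dyadic annuli around $t$.

Let $\wh g_t\in\mathcal V$ be the direction with coordinates $e^{-x_*\beta_0}\mathbf d_t$. The functional given by $e^{-x_*\beta_0}\mathbf c_t$ differs from $\ell_t$ by $O(\eps\kappa)$ in dual norm. Lemmas \ref{lem3}(b) and \ref{lem5}(b) therefore give $\|\wh g_t-g_t\|_\lambda\lesssim\eps^{1/2}\kappa$. Consequently
\begin{equation}\label{se}
e^{-x_*\beta_0}\se(t)=\sigma_t\{1+O(\eps^{1/2})\},\qquad e^{-x_*\beta_0}\se_B(t)=\|g_t\|_\lambda\{1+O(\eps^{1/2})\}.
\end{equation}
Both (\ref{main}) and (\ref{se}) hold simultaneously in $\lambda$, and so they hold at $\wh\lambda$.

It remains to replace $\wh\lambda$ by $\lambda_n$. We have $g_t=\sum_k\ell_t(\varphi_k)\varphi_k/(n+2\lambda\gamma_k)$, so
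\begin{equation}\label{dl}
\|\partial g_t/\partial\log\lambda\|_\lambda\le\|g_t\|_\lambda\lesssim\kappa .
\end{equation}
On the nonrandom window $|\lambda/\lambda_n-1|\le C\omega_n$, the quantity $\sigma_t$ thus varies by $O(\kappa\omega_n)$. Since $E|\dot l(g)|\le\|g\|_\lambda$, integrating (\ref{dl}) shows that the expected oscillation of $\dot l(g_t)$ there is also $O(\kappa\omega_n)$. At $\lambda_n$, the ratio $\dot l(g_t)/\sigma_t$ has variance one. It is a sum of independent centred terms, each of size $O(\kappa)$ by (P) and (\ref{sob}). Lindeberg's theorem gives part (1), and (\ref{se}) gives part (2).

For part (3), substitute $\xi=y/\eps$ in Lemma \ref{lem5}(a). In the first regime $\eps^2w_t(y/\eps)/\iota\to k_E(t)y^2$. In the second it tends to a positive constant for $y\ne0$. By (\ref{W}) and dominated convergence, the limits of $\sigma_t^2/\|g_t\|_\lambda^2$ are
\[
\frac{\int(1+y^4)^{-2}dy}{\int(1+y^4)^{-1}dy}=\frac34\qquad\text{and}\qquad\frac{\int y^2(1+y^6)^{-2}dy}{\int y^2(1+y^6)^{-1}dy}=\frac12 .\qed
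\]

\medskip
\noindent\underline{Proof of Theorem \ref{th3}:}
We use three results of Chernozhukov, Chetverikov and Kato (2015, 2017), stated for vectors with $O(n)$ coordinates whose variances are bounded above and below. Distances are Kolmogorov distances between the laws of the largest absolute coordinates.
\begin{itemize}
\item[(G1)] A sum of $n$ independent centred vectors with entries bounded by $\delta$ is within $C(\delta^2\log^7n)^{1/6}$ of the centred normal vector with the same covariance.
\item[(G2)] Two centred normal vectors whose covariances differ entrywise by at most $\delta<1$ are within $C\delta^{1/3}\{\log(n/\delta)\}^{2/3}$ of each other.
\item[(G3)] The largest absolute coordinate of a centred normal vector lies in a given interval of length $\delta$ with probability at most $C\delta(\log n)^{1/2}$.
\end{itemize}

Under the H\"older condition, $\omega_n+\sup_{t\in I_0}\Omega_t\lesssim n^{-c}$, where $c>0$ may change from line to line. For each nonrandom $g$, Bernstein's inequality gives $|\dot l(g)|\le\|g\|_\lambda\log n$ outside an event whose probability is smaller than any power of $1/n$. Apply this to the difference between $g_t$ at $\lambda$ and at $\lambda_n$, on a grid of mesh $1/n$ in $(t,\log\lambda)$. Between grid points use (\ref{dl}), the bound $\|g_t-g_s\|_\lambda\lesssim\kappa|t-s|/\eps$ from (\ref{sob}), and $|\dot l(g)|\le\|Z\|_\lambda\|g\|_\lambda$.

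Together with Theorem \ref{th1}, (\ref{main}) and (\ref{se}), this shows that the supremum over $I_0$ of the absolute standardized error equals
\[
\max_{t\ \mathrm{in\ the\ grid}}|\dot l(g_t)|/\sigma_t+O_p(n^{-c}),
\]
with $g_t$ and $\sigma_t$ computed at $\lambda_n$. By (G1) with $\delta\asymp\kappa$, and by (G3), its law is within $o(1)$ of that of the corresponding normal maximum. That normal vector has covariances $n\I(g_s,g_t)/(\sigma_s\sigma_t)$.

Given the data, the multiplier process is normal. By Lemma \ref{lem3}(b), (\ref{se}) and (\ref{dl}), its covariances differ from those above by $O_p(n^{-c})$, uniformly. The functional $\sum_i\zeta_i\dot l_i(\wh\tau)$ has dual norm $O_p(n^{1/2})$, and $\wh g_t/\se(t)$ is Lipschitz in $t$ with constant $O(1/\eps)$. Restricting to the grid therefore changes the supremum by $O_p(n^{-3/10})$. By (G2) and (G3), its conditional law is within $o_p(1)$ of the law of the same normal maximum. This law is continuous, so the coverage converges to $1-\alpha$.\qed

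\section{Proof of Theorem 4}\label{appE}

We combine Baire's theorem with the two-point argument of Low (1997). Fix $\alpha'\in(\alpha,1/2)$ and let
\[
\Theta_j=\bigl\{h\in\Theta:\ {\Pr}_h\{h(t)\in\mathcal C_n\}\ge1-\alpha'\ \text{for all }n\ge j\bigr\}.
\]
For each $n$, the law of the data is continuous in $h$ in total variation, and $\mathcal C_n$ is closed. The coverage is thus upper semicontinuous in $h$, so $\Theta_j$ is closed in $\Theta$. These sets cover $\Theta$, which is an open subset of a Banach space. By Baire's theorem the union of their interiors is open and dense in $\Theta$.

Let $h$ be interior to some $\Theta_j$. Choose $\phi\in C_c^\infty(-1,1)$ with $\phi(0)=1$ and $\int\phi=0$. With $\delta=N_n^{-1/5}$, put
\[
f_n(u)=\eta\,\delta^2\phi\{(u-t)/\delta\}.
\]
Its $C^2$ norm is $O(\eta)$, so $h+f_n\in\Theta_j$ for all large $n$ if $\eta$ is small. The primitive of $f_n$ is supported within $\delta$ of $t$. Apply (P), Lemma \ref{lem1}(b) and (\ref{split}) with $h$ as the true hazard. The $\chi^2$ divergence between the laws of one observation under $h+f_n$ and $h$ is at most a constant times
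\[
E|T_i(0,f_n)|^2\lesssim\eta^2\{\pe\delta^5+L(\delta)\delta^7\}\lesssim\eta^2/n .
\]
The laws of the two samples are therefore within $C\eta$ in total variation. Under $h$, the interval $\mathcal C_n$ then contains both $h(t)$ and $h(t)+\eta N_n^{-2/5}$ with probability at least $1-2\alpha'-C\eta$. This is positive for small $\eta$.\qed

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Birman, M.~S. and Solomjak, M.~Z. (1967). Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$. \emph{Math. USSR Sbornik} 2, 295--317.
\item Cai, T. and Betensky, R.~A. (2003). Hazard regression for interval-censored data with penalized spline. \emph{Biometrics} 59, 570--579.
\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Comparison and anti-concentration bounds for maxima of Gaussian random vectors. \emph{Probab. Theory Related Fields} 162, 47--70.
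\item Chernozhukov, V., Chetverikov, D. and Kato, K. (2017). Central limit theorems and bootstrap in high dimensions. \emph{Ann. Probab.} 45, 2309--2352.
\item Cox, D.~D. and O'Sullivan, F. (1990). Asymptotic analysis of penalized likelihood and related estimators. \emph{Ann. Statist.} 18, 1676--1695.
\item Groeneboom, P., Jongbloed, G. and Witte, B.~I. (2010). Maximum smoothed likelihood estimation and smoothed maximum likelihood estimation in the current status model. \emph{Ann. Statist.} 38, 352--387.
\item Hao, M., Lin, Y. and Zhao, X. (2020). Nonparametric inference for right-censored data using smoothing splines. \emph{Statist. Sinica} 30, 153--173.
\item Huang, J. (1996). Efficient estimation for the proportional hazards model with interval censoring. \emph{Ann. Statist.} 24, 540--568.
\item Huang, J. (1999). Asymptotic properties of nonparametric estimation based on partly interval-censored data. \emph{Statist. Sinica} 9, 501--519.
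\item Joly, P., Commenges, D. and Letenneur, L. (1998). A penalized likelihood approach for arbitrarily censored and truncated data: application to age-specific incidence of dementia. \emph{Biometrics} 54, 185--194.
\item Kim, J.~S. (2003). Maximum likelihood estimation for the proportional hazards model with partly interval-censored data. \emph{J. R. Stat. Soc. B} 65, 489--502.
\item Krivobokova, T., Kneib, T. and Claeskens, G. (2010). Simultaneous confidence bands for penalized spline estimators. \emph{J. Amer. Statist. Assoc.} 105, 852--863.
\item Li, X. and Li, S. (2025). Efficient inference for time-to-event outcomes by integrating right-censored and current status data. arXiv:2508.10357.
\item Low, M.~G. (1997). On nonparametric confidence intervals. \emph{Ann. Statist.} 25, 2547--2554.
\item Ma, J., Couturier, D.-L., Heritier, S. and Marschner, I. (2019). Proportional hazards model with partly interval censoring and its penalized likelihood estimation. arXiv:1904.06789.
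\item Marra, G. and Wood, S.~N. (2012). Coverage properties of confidence intervals for generalized additive model components. \emph{Scand. J. Statist.} 39, 53--74.
\item Nychka, D. (1988). Bayesian confidence intervals for smoothing splines. \emph{J. Amer. Statist. Assoc.} 83, 1134--1143.
\item Schumaker, L.~L. (2007). \emph{Spline Functions: Basic Theory}, 3rd edn. Cambridge University Press.
\item Serra, P. and Krivobokova, T. (2017). Adaptive empirical Bayesian smoothing splines. \emph{Bayesian Anal.} 12, 219--238.
\item Shang, Z. and Cheng, G. (2013). Local and global asymptotic inference in smoothing spline models. \emph{Ann. Statist.} 41, 2608--2638.
\item Silverman, B.~W. (1984). Spline smoothing: the equivalent variable kernel method. \emph{Ann. Statist.} 12, 898--916.
\item Sniekers, S. and van der Vaart, A. (2015). Adaptive Bayesian credible sets in regression with a Gaussian process prior. \emph{Electron. J. Stat.} 9, 2475--2527.
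\item Wahba, G. (1985). A comparison of GCV and GML for choosing the smoothing parameter in the generalized spline smoothing problem. \emph{Ann. Statist.} 13, 1378--1402.
\item Wong, W.~H. and Shen, X. (1995). Probability inequalities for likelihood ratios and convergence rates of sieve MLEs. \emph{Ann. Statist.} 23, 339--362.
\item Wood, S.~N. and Fasiolo, M. (2017). A generalized Fellner--Schall method for smoothing parameter optimization with application to Tweedie location, scale and shape models. \emph{Biometrics} 73, 1071--1081.
\item Wu, Y. and Halabi, S. (2026). A likelihood ratio testing approach for interval-censored data. arXiv:2606.11439.
\item Zhang, Y., Hua, L. and Huang, J. (2010). A spline-based semiparametric maximum likelihood estimation method for the Cox model with interval-censored data. \emph{Scand. J. Statist.} 37, 338--354.
\end{list}

\end{document}
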